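# Relying on Any Number of Maintenance Commitments at Logarithmic Cost: Randomized Strategies for Recoverable Recipients

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic maintenance commitment tells its recipient how likely a condition is to last, but not when it might fail. Earlier work showed that planning against the natural pessimistic model is therefore unsafe, and suggested that providers may have to commit to detailed timing. We show that randomization can replace this detail, for any number of commitments.

Our recipient has a known, time-homogeneous MDP with $n$ local states, horizon $H$, and rewards in $[0,1]$. It observes the conditions, which do not react to it. It is also *recoverable*: without using any condition, it can be in any chosen state after $D$ steps with probability at least $1/2$. For commitments with a common commitment time, a polynomial-time randomized policy earns the pessimistic value minus $O(D\log(nH))$, however the failures are timed. Deterministic policies can be forced to lose linearly in the number of commitments. A second policy comes within $O(\sqrt{HD\log(nH)})$ of a clairvoyant recipient. Both bounds are matched on instances with $H$ polynomial in $n$.

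## 1 Introduction

Probabilistic commitments let interdependent agents plan separately [Xuan and Lesser, 1999; Witwicki and Durfee, 2010]. A provider promises that a condition will hold at a given time with a given probability, and a recipient plans around the promise. Because the promise says so little, the provider remains free to revise its policy as it learns [Zhang *et al.*, 2017].

Zhang, Durfee and Singh [2019] found that this arrangement works better for enabling a condition than for maintaining one. An enablement recipient can assume that the condition arrives as late as possible, and the value it computes is then guaranteed. A maintenance recipient that assumes the earliest possible failure has no such guarantee, since a failure hurts most just before the condition is needed. None of the substitute models they tested was reliably best. They suggested that maintenance may require more detailed promises, and hence more tightly coupled agents. Their later papers develop this comparison [Zhang *et al.*, 2020; Zhang *et al.*, 2023].

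The difficulty is most serious when commitments accumulate. If the recipient can recover from a surprise, one badly timed failure costs one recovery. But an agent that shares a building with others relies on many doors and machines being left as they are. Each can fail just before it is used, so a recipient that models, plans, and replans can pay once per commitment. We ask whether this growth can be avoided without constraining the providers further.

For the recoverable recipients described in the abstract, it can. We prove the following.

- **Safety.** With $k$ distinct commitment times, a polynomial-time policy earns the pessimistic value minus $O(kD\log(nH))$ (Theorem 2 and Corollary 1). The number $m$ of commitments does not appear. Deterministic policies can lose $\Omega(mD)$ already for $k=1$ (Theorem 5).
- **Limited value of detail.** A recipient that knows the exact distribution of failure times can still fall $\Omega(D\log n)$ short of the pessimistic value. One that knows nothing about them can come within $O(\sqrt{HD\log(nH)})$ of a clairvoyant, which is tight on instances with polynomial horizon (Theorems 2 and 4).
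- **Tasks without recovery.** Suppose a one-shot task has $h$ intermediate steps, at most $n$ states per step, and $w$ possible start times. If some sure plan is maintained throughout, the recipient can succeed with probability $n^{-h/w}$. This value is attained exactly (Theorem 3).

These results rest on a survival theorem whose simplest case concerns graphs. *Suppose edges are deleted from an $N$-vertex directed graph on a fixed but unknown schedule, and some cycle is never touched. A walker that chooses its starting vertex, sees deletions as they happen, and must move at every step can keep moving forever with probability at least $1/N$.* Guessing a cycle would not achieve this, because there can be exponentially many.

Logarithmic bounds are classical when an agent chooses among separate options [Borodin *et al.*, 1992], and shrinking option sets have been studied as dying experts [Shayestehmanesh *et al.*, 2019]. Our options are overlapping policies, and the logarithm of their number can be linear in $n$. Work on MDPs with adversarial rewards has assumed that all policies mix [Even-Dar *et al.*, 2009] or has paid polynomially in $n$ [Chandrasekaran and Tewari, 2021]. In the Canadian traveller problem, failures are seen only on arrival, and even randomized strategies pay linearly in their number [Westphal, 2008]. Spreading probability to withstand deletions is related to congestion balancing [Bernstein *et al.*, 2020]. What is new here is an invariant that can be maintained by a single agent moving under its own dynamics.

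## 2 Preliminaries

The **recipient** has a set $L$ of $n\ge2$ local states and a finite action set. Its transition function $P_l(\cdot\mid l,a)$ and reward $r(l,a)\in[0,1]$ are known and do not depend on time. It acts at steps $t=0,\dots,H-1$.

The providers control $m$ binary features. Let $U_t$ be the set of features that have the desirable value $u^+$ at step $t$. The recipient observes $(l_t,U_t)$ and chooses an action in a set $A(l_t,U_t)$, where

$$U\subseteq U'\quad\Longrightarrow\quad A(l,U)\subseteq A(l,U').$$

Features thus act as preconditions. Zhang *et al.* [2019] assume that an action is never worth taking when its precondition fails, and we treat such an action as unavailable.

A *schedule* is a sequence $U_0\supseteq U_1\supseteq\cdots\supseteq U_{H-1}$. The true *profile* $P_u$ is a distribution over schedules. As in their model, the recipient cannot influence the features, so the schedule is independent of its random choices and transitions. The features may be arbitrarily correlated with each other. We write $v^\pi_M$ for the expected total reward of a policy $\pi$ under $P_u$, and $v^*_M$ for the optimum. Policies may be randomized and history dependent.

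### 2.1 Commitment Semantics

All features start at $u^+$. Feature $j$ carries a maintenance commitment $(T_j,p_j)$, with $T_j\le H-1$, which requires

$$\Pr(j\in U_{T_j})\ge p_j .$$

We write $J=\{j:j\in U_{T_j}\}$ for the random set of features that last as long as promised.

### 2.2 The Recipient's Benchmarks

**Definition 1.** A profile $\widehat P_u$ is *pessimistic* for $P_u$ if its schedule has the form

$$\widehat U_t=\{j\in\widehat J: t\le T_j\}\qquad(t\ge1)$$

for a random set $\widehat J$ that can be coupled with $J$ so that $\widehat J\subseteq J$. The optimal value $v^*_{\widehat M}$ under $\widehat P_u$ is its *pessimistic value*.

We may always take $\widehat J=J$. If the features are independent, we may instead include each $j$ in $\widehat J$ independently with probability $p_j$. This gives the product of the pessimistic profiles of Zhang *et al.* [2019], which depends on the commitments alone.

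Our second benchmark is the *clairvoyant value* $v^{\rm clair}$, the optimal expected reward of a recipient that is told the schedule in advance. Since $v^*_M\le v^{\rm clair}$, a bound against it also bounds the suboptimality $v^*_M-v^\pi_M$ studied in earlier work.

## 3 Theoretical Analysis

Our main bounds use one further assumption.

**Assumption 1 (recoverability).** There is a known integer $D\ge1$ with the following property. For all $l,l'\in L$, some policy that uses only actions in $A(\cdot,\emptyset)$ and starts at $l$ is at $l'$ exactly $D$ steps later with probability at least $1/2$.

If these actions allow the recipient to stay still, Markov's inequality lets us take $D$ to be twice their expected-hitting-time diameter, rounded up. Section 3.3 weakens the assumption. We first record a standard consequence.

**Lemma 1.** For every $U$ there are $g(U)\in[0,1]$ and $b_U:L\to[0,2D]$ such that

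$$g(U)+b_U(l)=\max_{a\in A(l,U)}\Big[r(l,a)+\sum_{l'}P_l(l'\mid l,a)\,b_U(l')\Big].\tag{1}$$

Every policy confined to $A(\cdot,U)$ earns at most $\tau g(U)+2D$ in expectation over $\tau$ steps. Moreover, $g$ is nondecreasing in $U$.

*Proof.* The MDP with action sets $A(\cdot,U)$ is communicating, so its average-reward optimality equation (1) has a solution [Puterman, 1994]. Normalize it by $\min b_U=0$. Iterating (1) gives

$$\mathbb E\Big[\sum_{t<\tau}r(l_t,a_t)+b_U(l_\tau)\Big]\le \tau g(U)+b_U(l_0),$$

with equality for a maximizing policy. Thus $g(U)$ is the optimal long-run average reward, which lies in $[0,1]$ and is monotone in $U$. Apply the inequality with $\tau=D$ to the policy of Assumption 1 leading from a minimizer of $b_U$ to a maximizer. This gives $\frac12\max b_U\le D$. □

### 3.1 Bounding the Probability of Being Stranded

We begin with a problem without rewards, for which Assumption 1 is not needed. Let $X$ be a set of $N$ states. For each state $x$ and time $t$, let $\Gamma_t(x)$ be a compact convex, possibly empty, set of distributions on $X$, with $\Gamma_{t+1}(x)\subseteq\Gamma_t(x)$. These sets are fixed in advance, and $\Gamma_t$ is revealed at time $t$. A walker at $x$ chooses a member of $\Gamma_t(x)$ and draws its next state from it. If $\Gamma_t(x)$ is empty, the walker is *stranded*.

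A matrix $\kappa$ is *legal at $t$* if its row $x$ lies in $\Gamma_t(x)$ when that set is nonempty, and is zero otherwise. Let $K_t$ be the set of distributions $\rho$ with $\rho\kappa=\rho$ for some legal $\kappa$. This set is compact and shrinks with $t$. It is also convex: for a mixture of two such distributions, mix row $x$ of their matrices in proportion to their contributions at $x$.

**Definition 2.** For a nonnegative vector $\nu$ on $X$, write $|\nu|=\sum_x\nu(x)$ and

$$\Phi_t(\nu)=\inf_{\rho\in K_t}\sum_x\rho(x)\ln\nu(x),$$

where $0\ln0=0$ and $\inf\emptyset=+\infty$. We call $\nu$ a *cover at $t$* if $\Phi_t(\nu)\ge0$. Let $Z_t$ be the least mass $|\nu|$ of a cover at $t$.

In words, a cover has geometric mean at least one under every way of behaving that could be sustained forever. The covers form a closed set containing the all-ones vector $\mathbf 1$, so the minimum exists. We have $Z_t=0$ if $K_t$ is empty, and $1\le Z_t\le N$ otherwise. A cover remains a cover at later times, so $Z_t$ is nonincreasing.

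The key fact is that all the mass of a cover can be moved one step while remaining a cover.

**Lemma 2.** For every $\nu\ge0$ there is a matrix $\kappa$, legal at $t$, with $\Phi_t(\nu\kappa)\ge\Phi_t(\nu)$.

*Proof.* We may assume that $\Phi_t(\nu)$ is finite. First fix $\rho\in K_t$ and a legal $\kappa_\rho$ that preserves it. In the sums below, $x$ and $y$ range over the support of $\rho$, which is closed under $\kappa_\rho$. For each $y$, the weights $\rho(x)\kappa_\rho(x,y)/\rho(y)$ sum to one. Concavity of the logarithm gives

$$\ln\frac{(\nu\kappa_\rho)(y)}{\rho(y)}\ \ge\ \sum_x\frac{\rho(x)\kappa_\rho(x,y)}{\rho(y)}\ln\frac{\nu(x)}{\rho(x)}.$$

Multiplying by $\rho(y)$ and summing yields the usual data-processing inequality. The entropy of $\rho$ appears on both sides and cancels, leaving

$$\sum_y\rho(y)\ln(\nu\kappa_\rho)(y)\ \ge\ \sum_x\rho(x)\ln\nu(x)\ \ge\ \Phi_t(\nu).\tag{2}$$

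We now need one matrix that works for every $\rho$. For $\varepsilon>0$, put

$$F_\varepsilon(\kappa,\rho)=\sum_y\rho(y)\ln\big((\nu\kappa)(y)+\varepsilon\big).$$

This function is continuous, concave in $\kappa$, and linear in $\rho$, and both variables range over compact convex sets. The minimax theorem [Sion, 1958] and (2) give

$$\max_\kappa\min_\rho F_\varepsilon=\min_\rho\max_\kappa F_\varepsilon\ge\Phi_t(\nu).$$

Any limit point of the maximizing matrices as $\varepsilon\to0$ has the required property. □

**Theorem 1.** Suppose $Z_s>0$. There is a walker that draws its initial state knowing only $\Gamma_s$, starts moving at any prescribed time $s'\ge s$, and satisfies

$$\Pr(\text{not stranded at any time up to }t)\ \ge\ Z_t/Z_s\qquad\text{for all }t\ge s'.$$

Suppose further that the sets $\Gamma_t(x)$ are linear images of explicitly given rational polytopes. Then, for $t<H$, the bound $Z_t/(2Z_s)$ is achieved in time polynomial in the input size and $H$. A number in $[Z_t,2Z_t]$ can also be computed in polynomial time.

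*Proof.* Let $\nu_{s'}$ be a cover at $s$ of mass $Z_s$, and draw the initial state from $\nu_{s'}/Z_s$. At time $t$, use the matrix $\kappa_t$ that Lemma 2 provides for $\nu_t$, and set $\nu_{t+1}=\nu_t\kappa_t$. By induction, $\nu_{t+1}$ is a cover at $t$. The probability of not being stranded through time $t$ is therefore $|\nu_{t+1}|/Z_s\ge Z_t/Z_s$.

For the computational claims, $K_t$ is a projection of a polynomial-size flow polytope, so we can test whether it is empty. Assume it is not, and put $\varepsilon=1/(8(H+1)N^2)$. The map $y\mapsto\Phi_t(y+\varepsilon\mathbf1)$ is concave and $(1/\varepsilon)$-Lipschitz on $y\ge0$, and linear programming evaluates it to any desired accuracy. The ellipsoid method therefore maximizes it over a polytope to within $\varepsilon$ in polynomial time [Grötschel *et al.*, 1988].

Choose the initial distribution $y$ by such a maximization over the simplex. Since $\Phi_s(\nu)\le\ln(|\nu|/Z_s)$ for all $\nu$, we obtain

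$$-\varepsilon\ \le\ \Phi_s(y+\varepsilon\mathbf1)+\ln Z_s\ \le\ \ln(1+N\varepsilon).$$

This gives the estimate of $Z_s$, and the same computation applies at any time.

Keep a working vector $\mu$, initially $y+\varepsilon\mathbf1$. At each step, choose $\kappa$ to maximize $\Phi_t(\mu\kappa+\varepsilon\mathbf1)$ to within $\varepsilon$, and replace $\mu$ by $\mu\kappa+\varepsilon\mathbf1$. Always round the entries of $\mu$ up to multiples of $\varepsilon$. By Lemma 2, after the move at time $t$ we have $\Phi_t(\mu)\ge-\ln Z_s-(H+1)\varepsilon$, and hence $|\mu|\ge\frac78Z_t/Z_s$. The mass added artificially is at most $2(H+1)N\varepsilon=1/(4N)\le\frac14Z_t/Z_s$. The true survival probability is thus at least $Z_t/(2Z_s)$. □

For a directed graph, let $\Gamma_t(x)$ contain all distributions on the current out-neighbors of $x$. A surviving cycle gives $Z_t\ge1$ for all $t$, which proves the statement in the introduction. A graph of $N$ self-loops shows that $1/N$ is optimal.

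### 3.2 Bounding the Loss for Recoverable Recipients

To apply Theorem 1, we express earning reward at a given rate as never being stranded. We use promised continuation values, as in Abreu *et al.* [1990]. Our bounds are trivial when $D>H$, so assume $D\le H$. Put

$$\Theta=\{0,\tfrac1H,\dots,1\},\qquad X=L\times\{0,\tfrac1H,\dots,2D\},\qquad N=|X|.$$

In state $(l,e)$, the number $e$ is reward that the recipient still owes itself, beyond a target rate $\theta\in\Theta$.

A *$\theta$-move* at $(l,e)$ and time $t$ is a joint distribution of an action $a\in A(l,U_t)$ and a state $(l',e')\in X$. We require that $l'$ has law $P_l(\cdot\mid l,a)$ given $a$, and that

$$\mathbb E[r(l,a)+e']\ \ge\ e+\theta-1/H.\tag{3}$$

The recipient executes such a move by drawing $a$, observing $l'$, and then drawing $e'$. The $\theta$-moves form a polynomial-size polytope that shrinks with $t$. Let $\Gamma^\theta_t(l,e)$ be the set of their marginals on $(l',e')$, and let $Z^\theta_t$ be the corresponding least cover mass.

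**Lemma 3.** Put $C=48D$.

(i) If $\theta\le g(U_t)$, then $Z^\theta_t\ge1$.

(ii) There is a polynomial-time routine $\mathrm{Hold}(\theta)$ that can be started in any local state at any time $s$. Whenever $Z^\theta_t\ge Z^\theta_s/4>0$, its expected reward over steps $s,\dots,t$ is at least $(t-s+1)(\theta-1/H)-C$.

*Proof.* (i) Let $e(l)$ be $b_{U_t}(l)$ rounded down to a multiple of $1/H$. At $(l,e(l))$, take a maximizing action in (1) and set $e'=e(l')$. This satisfies (3) and defines a Markov chain on $\{(l,e(l)):l\in L\}$. Any stationary distribution of that chain lies in $K_t$.

(ii) The routine makes repeated *attempts*. An attempt beginning at time $\sigma$ has three parts.

1. Draw $(l,e)$ from the initial distribution of the polynomial-time walker of Theorem 1 for time $\sigma$.
2. Spend $D$ steps trying to reach $l$, using a policy whose success probability $q\ge1/2$ is found by dynamic programming. If the recipient ends at $l$, *accept* with probability $1/(2q)$.
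3. If it accepts, follow the walker from time $\sigma+D$ until stranded.

A new attempt begins as soon as the current one fails to accept or is stranded. Chandrasekaran and Tewari [2021] use a similar device to switch between policies.

Acceptance has probability exactly $1/2$ for every $(l,e)$, so conditioning on it preserves the initial distribution. By Theorem 1, each attempt is the last one begun by time $t$ with conditional probability at least

$$\frac12\cdot\frac{Z^\theta_t}{2Z^\theta_\sigma}\ge\frac1{16}.$$

The expected number of attempts is therefore at most $16$.

Now sum (3) over the steps spent in part 3. Whether a step belongs to part 3 is determined before its action is drawn, so the inequality can be summed in expectation. The increments $e'-e$ telescope to at most $2D$ per attempt. Each attempt also spends at most $D$ steps in part 2. The expected shortfall from rate $\theta-1/H$ is thus at most $16\cdot3D$. □

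It remains to choose $\theta$ without knowing which features will last.

**Theorem 2.** Under Assumption 1, there are polynomial-time randomized policies $\pi_1$ and $\pi_2$, using no information about the profile, such that for every fixed schedule

$$v^{\pi_1}\ \ge\ H\,g(U_{H-1})-O\big(D\log(nH)\big),\tag{4}$$

$$v^{\pi_2}\ \ge\ v^{\rm clair}-O\big(\sqrt{HD\log(nH)}\big).\tag{5}$$

The implied constants are absolute.

*Proof.* **The policies.** For each $\theta$, compute estimates of $Z^\theta_t$ as in Theorem 1. Let $z_t(\theta)$ be their running minimum, rounded down to a power of two if it is nonzero. Then $z_t(\theta)$ is nonincreasing in $t$, lies in $\{0,1,2,4,\dots\}$, and satisfies

$$Z^\theta_t/2\le z_t(\theta)\le2Z^\theta_t.$$

By Lemma 3(i), $z_t(\theta)\ge1$ whenever $\theta\le g(U_t)$. Also $\sum_\theta z_t(\theta)\le e^\Lambda$, where $\Lambda=\ln(2N(H+1))=O(\log(nH))$.

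Both policies keep a target $\theta_t$ whose distribution is proportional to $z_t(\theta)e^{\beta_t\theta}$. They differ only in $\beta_t$. Consecutive targets are maximally coupled, a low-switching form of exponential weights related to that of Geulen *et al.* [2010].

A *segment* is a maximal interval on which $\theta_t$ and $z_t(\theta_t)$ are both constant. At the start of each segment, the policy starts $\mathrm{Hold}(\theta_t)$ with fresh randomness. Within a segment, $Z^{\theta_t}$ falls by a factor of at most four. Condition on the whole target sequence and apply Lemma 3 to each segment. With $S$ the expected number of segments, this gives

$$v^\pi\ \ge\ \sum_t\mathbb E\theta_t-1-CS.\tag{6}$$

**Counting segments.** Let $\omega_t$ be any positive multiple of the weight vector at time $t$, and let $W_t=|\omega_t|$. Define

$$f_t=\frac{\omega_{t+1}(\theta_t)}{\omega_t(\theta_t)},\qquad \alpha_t=\mathbb E(f_t-1)_+,\qquad \delta_t=\mathbb E(1-f_t)_+ .$$

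Since zero weights stay zero, $W_{t+1}/W_t=1+\alpha_t-\delta_t$. Taking logarithms gives

$$\sum_t\delta_t\le\sum_t\alpha_t+\ln(W_0/W_{H-1}).$$

The laws of $\theta_t$ and $\theta_{t+1}$ overlap in mass at least $(1-\delta_t)/(1+\alpha_t)$. The target therefore changes with probability at most $\alpha_t+\delta_t$. For both choices of $\omega_t$ below, a drop in $z(\theta_t)$ implies $f_t\le2/3$, so such a drop has probability at most $3\delta_t$. Hence

$$S\ \le\ 1+5\sum_t\alpha_t+4\ln(W_0/W_{H-1}).\tag{7}$$

**Proof of (4).** Take $\beta_t=t/B$ with $B=10C$. Let $\theta^*$ be $g(U_{H-1})$ rounded down to $\Theta$. For the analysis, normalize the weights as

$$\omega_t(\theta)=z_t(\theta)\,e^{t(\theta-\theta^*)/B}.$$

Then $W_0\le e^\Lambda$ and $W_t\ge\omega_t(\theta^*)\ge1$. A drop in $z$ gives $f_t\le e^{1/B}/2\le2/3$, as required. Put

$$G^+=\sum_t\mathbb E(\theta_t-\theta^*)_+,\qquad G^-=\sum_t\mathbb E(\theta^*-\theta_t)_+ .$$

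Since $e^x-1\le2x$ on $[0,1]$, we have $\sum_t\alpha_t\le2G^+/B$. Inequality (7) becomes

$$CS\le C(1+4\Lambda)+G^+.\tag{8}$$

Thus targets that later prove too ambitious earn enough surplus to pay for the restarts they cause.

To bound $G^-$, set $z_H=z_{H-1}$ and $Y_t=1+\sum_{\theta<\theta^*}\omega_t(\theta)$. Then $1\le Y_t\le W_t$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,

$$Y_t-Y_{t+1}\ \ge\ \sum_{\theta<\theta^*}\omega_t(\theta)\frac{\theta^*-\theta}{2B}\ \ge\ \frac{Y_t}{2B}\,\mathbb E(\theta^*-\theta_t)_+ .$$

Therefore $G^-\le2B\sum_t\ln(Y_t/Y_{t+1})\le2B\Lambda$. Substitute this bound and (8) into (6), using $\sum_t\mathbb E\theta_t=H\theta^*+G^+-G^-$. We obtain

$$v^{\pi_1}\ \ge\ H\,g(U_{H-1})-2-C(1+24\Lambda).\tag{9}$$

**Proof of (5).** The claim is trivial unless $D\Lambda\le H$. Take $\beta_t=\beta=\sqrt{H\Lambda/D}$ and $\omega_t(\theta)=z_t(\theta)e^{\beta\theta}$. Now $\alpha_t=0$, $W_0\le e^{\Lambda+\beta}$, and $W_t\ge z_t(0)\ge1$. So (7) gives $S\le1+4(\Lambda+\beta)$.

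Let $\theta^*_t$ be $g(U_t)$ rounded down to $\Theta$. Since $W_t\ge e^{\beta\theta^*_t}$, we have $\mathbb E e^{\beta(\theta^*_t-\theta_t)}\le e^\Lambda$. Jensen's inequality gives $\mathbb E\theta_t\ge\theta^*_t-\Lambda/\beta$. By (6),

$$v^{\pi_2}\ge\sum_tg(U_t)-O\big(\sqrt{HD\Lambda}\big).$$

To bound the clairvoyant, cut time into blocks of length $\tau=\lceil\sqrt{HD}\rceil$. Apply Lemma 1 to each block, with the features present at its first step. Since $g(U_t)$ is nonincreasing and lies in $[0,1]$,

$$v^{\rm clair}\le\sum_tg(U_t)+\tau+2D\lceil H/\tau\rceil .$$

This proves (5).

Finally, round all sampling probabilities so that the total variation error over the episode is at most $1/H$. This takes polynomially many bits and costs at most one unit of reward. □

**Corollary 1.** Suppose Assumption 1 holds and the commitments have $k\ge1$ distinct commitment times. There is a polynomial-time policy $\pi$, which needs to know only those times, such that for every true profile and every profile pessimistic for it,

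$$v^\pi_M\ \ge\ v^*_{\widehat M}-O\big(kD\log(nH)\big).$$

*Proof.* Cut the steps $1,\dots,H-1$ after each commitment time, and restart $\pi_1$ in each of the at most $k+1$ windows. Consider a window $I$ with last step $T$. Under the coupling of Definition 1, $\widehat U_t\subseteq U_T$ for all $t\in I$. By Lemma 1, this window contributes at most $|I|\,\mathbb Eg(U_T)+2D$ to $v^*_{\widehat M}$. By (4), it contributes at least $|I|\,\mathbb Eg(U_T)-O(D\log(nH))$ to $v^\pi_M$. Step $0$ accounts for at most one more unit. □

Lemma 2 of Zhang *et al.* [2019] says that the pessimistic value is guaranteed for enablement, and their Theorem 2 shows that the pessimistic plan can fail for maintenance. Corollary 1 says that, for recoverable recipients, the pessimistic *value* is still nearly achievable by a different policy.

The restriction to a single toggle is not essential to (4). If features toggle repeatedly, we can run $\pi_1$ on $U_0\cap\dots\cap U_t$. It then competes with the features that stayed on throughout.

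### 3.3 Bounding the Loss Without Recoverability

We now drop Assumption 1. A *one-shot task* consists of a start state, layers $1,\dots,h$ of at most $n$ states each, and a final layer containing a goal. Every action advances one layer. Available actions shrink over time as before, and a recipient with no available action fails. The recipient may wait at the start and depart at any time $s\in\{0,\dots,w-1\}$. Random timing has also been used to defeat an oblivious adversary in prediction problems [Drucker, 2013].

**Theorem 3.** There is a randomized policy, using no information about the profile, with the following guarantee. Suppose that some policy reaches the goal with probability one using only actions that remain available through time $w+h-1$. Then the recipient reaches the goal with probability at least

$$n^{-h/w}\ \ge\ 1-\frac{h\ln n}{w}.$$

Further, let $c=\gcd(h,w)$ and $n=q^{w/c}$ for an integer $q\ge2$. Then there are a task and a profile satisfying the hypothesis on which no policy exceeds $n^{-h/w}$, even if it knows the profile.

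*Proof.* Identify the goal with the start, and call this single state layer $0$. In layers $0,\dots,h-1$, let $\Gamma_t(x)$ be the convex hull of the transition laws of the available actions. In layer $h$, allow a move to layer $0$ exactly when some available action reaches the goal surely.

By hypothesis, $K_t$ is nonempty for $t<w+h$. Each of its members gives mass $1/(h+1)$ to every layer.

Start with $\nu_0=\mathbf1$, and use Lemma 2 to define $\kappa_t$ and $\nu_{t+1}=\nu_t\kappa_t$. Let $\lambda_t(i)$ be the mass of $\nu_t$ in layer $i$. Every entry in that layer is at most $\lambda_t(i)$, so the cover property gives $\prod_i\lambda_t(i)\ge1$ for $t\le w+h$. Initially this product is at most $n^h$.

With layer indices taken modulo $h+1$, put $\gamma_t(i)=\lambda_{t+1}(i+1)/\lambda_t(i)\le1$. Telescoping gives

$$\prod_{t<w+h}\ \prod_{i=0}^h\gamma_t(i)\ \ge\ n^{-h}.$$

A recipient that departs at time $s$ and uses $\kappa_s,\kappa_{s+1},\dots$ succeeds with probability $\prod_{i=0}^h\gamma_{s+i}(i)$. Different departure times involve disjoint sets of factors. The product of the $w$ success probabilities is therefore at least $n^{-h}$. By the inequality of arithmetic and geometric means, a uniformly random departure time succeeds with probability at least $n^{-h/w}$.

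*Example attaining the bound.* Arrange $h/c$ stages in series, each consisting of $n$ parallel corridors of $c$ states. Leaving the last state of a corridor requires that corridor's feature. The recipient chooses freely which corridor to enter in each stage. For stage $j=0,\dots,h/c-1$, at each of the times

$$(j+1)c,\ (j+2)c,\ \dots,\ (j+w/c)c,$$

all but a uniformly random $1/q$ fraction of its remaining corridors fail. One corridor per stage survives, so the hypothesis holds.

A recipient departing at time $s$ chooses its corridor in stage $j$ at time $s+jc$, and needs the feature at time $s+(j+1)c$. One of the listed times falls after the choice and no later than the use. Given the past, the recipient thus passes the stage with probability at most $1/q$. Its success probability is at most $q^{-h/c}=n^{-h/w}$. □

Theorem 3 also covers recipients whose ability to travel depends on the commitments, at the cost of a second logarithm.

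**Corollary 2.** In the model of Section 2, suppose the recipient can always stay still. Given $D$, there is a policy that earns at least $H\,g(U_{H-1})-O(D\log^2(nH))$ on every schedule for which Assumption 1 holds with $A(\cdot,U_{H-1})$ in place of $A(\cdot,\emptyset)$.

*Proof.* Lemma 1 still holds for all $U\supseteq U_{H-1}$. We need only replace part 2 of an attempt. For the analysis, extend the schedule as a constant beyond the horizon.

To reach a target $l^\circ$, form a one-shot task with $h=D$. Its states are pairs $(l,e)$ with $e\in\{0,\frac1{4D},\dots,1\}$, and it starts with $e=1/2$. Moves are defined as in Section 3.2, with (3) replaced by $\mathbb Ee'\ge e-\frac1{4D}$. A fictitious last move reaches the goal exactly when $l=l^\circ$ or $e=0$.

This task has a sure policy. It follows an optimal $D$-step policy for reaching $l^\circ$ with actions in $A(\cdot,U_{H-1})$, and sets $e'$ to the remaining success probability, rounded down.

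With $w=\lceil8D\ln(n(4D+1))\rceil$, Theorem 3 completes the task with probability at least $7/8$. The value of $e$ when the task ends or fails has expectation at least $1/4$, and failures contribute at most $1/8$ to it. So the recipient ends at $l^\circ$ with probability $q\ge1/8$.

The recipient stays still until $w+D$ steps have elapsed. By then $q$ is determined by the observed schedule, and it accepts with probability $1/(8q)$ if it is at $l^\circ$. The proof of Lemma 3 now gives $C=64(w+3D)$, and (9) gives the claim. □

## 4 Lower Bounds

We use two domains. The first shows that the rates in Theorem 2 cannot be improved for polynomial horizons. The second shows that randomization is necessary.

### 4.1 Work Sites

There are $n=k2^R$ sites, divided into groups $i=0,\dots,k-1$ of equal size. Each site has its own feature. The action *work* requires the current site's feature, keeps the recipient in place, and pays $r_i=1-i/(2k)$ in group $i$. The action *go to $l'$* is always available and pays nothing. It moves the recipient to $l'$ with probability $1/D$ and otherwise has no effect. Assumption 1 holds because $(1-1/D)^D\le1/2$.

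**Theorem 4.** In this domain:

(a) Let $k=1$ and $H\ge1+RD$. There are commitments with a common commitment time, a profile respecting them, and a profile pessimistic for it, such that

$$v^*_{\widehat M}-v^*_M\ \ge\ \big(\tfrac18\log_2n-1\big)D-1 .$$

(b) Let $H=1+k^2RD$. For every policy $\pi$ there is a schedule on which

$$v^{\rm clair}-v^\pi\ \ge\ kD(R/8-1)-1 .$$

For $R\ge32$ and $k\le2^R$, this is $\Omega(\sqrt{HD\log n})$.

*Proof.* After step $0$, form $k$ periods, each consisting of $R$ rounds of $kD$ steps. At the first step of each round of period $i$, a uniformly random half of the remaining sites of group $i$ fail. The last site of the group fails when the next period begins, if there is one.

In period $i$, define the shortfall at a step as $r_i$ minus the reward received. It is nonnegative. We claim that every round has expected shortfall at least $D/8$, even for a policy that knows this profile.

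With probability at least $1/2$, the recipient begins the round somewhere other than a live site of group $i$. Condition on this event. Until the recipient changes site, every step has shortfall at least $1/(2k)$, and every *go* action has shortfall at least $1/2$. Let $q$ be the probability that an action in this round changes its site. The expected number of *go* actions up to that change, or to the end of the round, is at least $qD$. The conditional expected shortfall is thus at least

$$\max\{qD/2,\ (1-q)D/2\}\ge D/4,$$

which proves the claim.

For (a), give every feature the commitment $(H-1,1/n)$ and take $\widehat J=J$. The claim gives $v^*_M\le H-RD/8$. Under the pessimistic profile the surviving site is known at step $1$, so $v^*_{\widehat M}\ge H-1-D$.

For (b), a clairvoyant heads for the last survivor of group $i$ when period $i$ begins. Its expected total shortfall is at most $kD$, while that of $\pi$ is at least $kRD/8$. Allowing one unit for step $0$ and averaging over schedules proves the claim. □

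The small commitment probabilities in (a) are not essential. Replace each feature by $c$ features that are all required for working, and let a uniformly random one of them fail in its place. Each is then maintained with probability at least $1-1/c$.

### 4.2 Gated Corridors

This domain is a many-gate version of the 1D Walk of Zhang *et al.* [2019]. The recipient starts at a hub with $m$ corridors of $d$ cells each. It can deterministically move to an adjacent cell or stay still, so Assumption 1 holds with $D=2d$. At the end of corridor $j$ it can work for reward $1$, provided feature $j$ is on. There are no other rewards.

**Theorem 5.** Let $H\ge mD$, and let every commitment be $(H-1,p)$. For every deterministic policy $\pi$ there are a profile respecting the commitments and a profile pessimistic for it such that

$$v^*_{\widehat M}-v^\pi_M\ \ge\ (1-p)(m-1)D-1 .$$

*Proof.* Simulate $\pi$. Whenever it first arrives at the end of a corridor, toggle that corridor's feature at that step, unless it is the last feature still on. Since the policy and dynamics are deterministic, this defines a fixed schedule. On it, the recipient earns nothing until it has visited all $m$ ends, which takes at least $d+(m-1)D$ steps.

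Let the true profile use this schedule with probability $1-p$, and toggle nothing otherwise. Then $v^\pi_M\le H-d-(1-p)(m-1)D$. With $\widehat J=J$, the pessimistic value is at least $H-d-1$. □

Theorem 5 applies to every rule that builds an approximate profile from the commitments and then plans and replans deterministically. For fixed $p<1$ and $d$, and $H=mD$, such rules lose $\Omega(m)$, while the policy of Corollary 1 loses $O(\log m)$. Providers that could react to the recipient's position could apply the same construction to any randomized policy. The one-way coupling in our model is therefore essential.

## 5 Conclusion

A recoverable recipient that observes its conditions, and whose providers do not react to it, can rely on any number of maintenance commitments without modeling when they will fail. With a common commitment time, it can earn the pessimistic value up to $O(D\log(nH))$. For horizons polynomial in $n$, even a complete profile would improve this worst-case loss by only a constant factor. In this setting the providers can keep the flexibility that probabilistic commitments were designed to give them.

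We do not know whether the dependence on $\log H$ in (4) can be removed for superpolynomial horizons, or whether Corollary 2 needs its second logarithm. Our algorithm is polynomial in the explicit state space, while its loss is logarithmic in that space. Finding compact covers for factored recipients is therefore a natural next step.

## References

[Abreu *et al.*, 1990] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

[Bernstein *et al.*, 2020] A. Bernstein, M. Probst Gutenberg, and T. Saranurak. Deterministic decremental reachability, SCC, and shortest paths via directed expanders and congestion balancing. In *FOCS*, 2020.

[Borodin *et al.*, 1992] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 1992.

[Chandrasekaran and Tewari, 2021] G. Chandrasekaran and A. Tewari. Learning in online MDPs: Is there a price for handling the communicating case? arXiv:2111.02024, 2021.

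[Drucker, 2013] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[Even-Dar *et al.*, 2009] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

[Geulen *et al.*, 2010] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Shayestehmanesh *et al.*, 2019] H. Shayestehmanesh, S. Azami, and N. A. Mehta. Dying experts: Efficient algorithms with optimal regret bounds. In *NeurIPS*, 2019.

[Sion, 1958] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

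[Westphal, 2008] S. Westphal. A note on the $k$-Canadian traveller problem. *Information Processing Letters*, 106(3), 2008.

[Witwicki and Durfee, 2010] S. J. Witwicki and E. H. Durfee. Influence-based policy abstraction for weakly-coupled Dec-POMDPs. In *ICAPS*, 2010.

[Xuan and Lesser, 1999] P. Xuan and V. R. Lesser. Incorporating uncertainty in agent commitments. In *International Workshop on Agent Theories, Architectures, and Languages*, 1999.

[Zhang *et al.*, 2017] Q. Zhang, S. Singh, and E. Durfee. Minimizing maximum regret in commitment constrained sequential decision making. In *ICAPS*, 2017.

[Zhang *et al.*, 2019] Q. Zhang, E. Durfee, and S. Singh. Computational strategies for the trustworthy pursuit and the safe modeling of probabilistic maintenance commitments. In *IJCAI Workshop on Artificial Intelligence Safety*, 2019.

[Zhang *et al.*, 2020] Q. Zhang, E. Durfee, and S. Singh. Modeling probabilistic commitments for maintenance is inherently harder than for achievement. In *AAAI*, 2020.

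[Zhang *et al.*, 2023] Q. Zhang, E. Durfee, and S. Singh. Risk-aware analysis for interpretations of probabilistic achievement and maintenance commitments. *Artificial Intelligence*, 317:103864, 2023.
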